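# HOW MANY KNOTS CAN A MAX–MIN OF $n$ LINEAR FUNCTIONS HAVE?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A max–min of $n$ linear functions of one variable is a linear spline, and it may have far more than $n-1$ knots. We prove that for all large $n$ it has at most $n^2\exp(-(\log n)^c)$ knots, where $c>0$ is an absolute constant. Equivalently, this bounds the number of turns of a monotone path in an arrangement of $n$ lines. A known construction gives $n^2\exp(-C\sqrt{\log n})$ knots, so the bound is sharp up to the value of $c$. Bounds of the same form follow for the number of alternance points needed to certify a globally best Chebyshev approximation in this class of splines.

**Key words:** *linear spline, free knots, max–min functions, alternance, monotone path*

**Mathematics Subject Classification:** *41A15, 41A50, 52C30*

## 1 Introduction

Linear splines with free knots can be written as a max–min of linear functions. Sukhorukova [10] used this form to remove the knots from the variables of the Chebyshev approximation problem and to derive an optimality condition. Stationarity conditions for higher degree were obtained later in [11].

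In [10] each linear function is attached to one subinterval. A general max–min function does not respect this correspondence, since one linear function may be active on many subintervals. We ask how many knots $n$ linear functions can produce. Up to a constant factor, the answer is also the number of alternance points needed to certify global optimality among all max–min functions of $n$ linear functions.

In discrete geometry this is the problem of the longest monotone path in a line arrangement, which goes back to [5]. The best known construction has $n^2\exp(-C\sqrt{\log n})$ knots [1]. The published general upper bounds known to us are of order $n^2$. We prove the upper bound $n^2\exp(-(\log n)^c)$.

The proof studies how the crossings on a typical line are distributed over distance scales. If there are nearly $n^2$ knots, then the number of crossings grows almost linearly with distance on a few intervals of scales, and hardly grows elsewhere. Each long interval of growth forces the spline to use two steep lines, and these make the set of growth scales almost periodic. A large set consisting of few intervals cannot satisfy all these constraints.

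The first step resembles the inverse theorem for entropy in [6]. The use of periodicity was suggested by results on sums of dilates, see [2]. No results from these papers are needed.

Section 2 contains definitions, earlier results and five counting lemmas. In section 3 we state the main theorem and describe the crossings on a typical line. Section 4 completes the proof and gives the application to alternance. Section 5 contains conclusions and further research directions.

## 2 Preliminaries

### 2.1 Definitions

Linear functions $\ell(t)=\sigma t+\beta$ are identified with lines in the $(t,y)$-plane. Logarithms are natural. The symbol $|\cdot|$ denotes cardinality for finite sets and length for unions of intervals.

**Definition 2.1.** The class $\mathcal M_n$ consists of the functions
$$S(t)=\max_{i\in I}\min_{j\in J_i}\ell_j(t),\qquad t\in[0,1],$$
where $\ell_1,\dots,\ell_n$ are linear and the nonempty sets $J_i\subset\{1,\dots,n\}$ may overlap. A knot is an interior point at which the slope of $S$ changes. The largest number of knots in $\mathcal M_n$ is denoted by $\kappa(n)$.

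By [8], $\mathcal M_n$ is exactly the set of continuous piecewise linear functions whose pieces lie on at most $n$ lines.

**Example 2.2.** The spline $\max\{0,\min\{t-\frac14,\frac34-t\}\}$ uses three linear functions on four subintervals.

**Definition 2.3.** Points $t_1<\dots<t_m$ are alternance points of $f-S$ if $|f-S|$ is maximal at each of them and the signs of $f-S$ at these points alternate.

### 2.2 Existing Results

Each knot is a crossing of two lines, so $\kappa(n)\le\binom n2$. Lower bounds of orders $n^{5/3}$ and $n^{7/4}$ were obtained in [7] and [9], and then superseded by the following result.

**Theorem 2.4 (Balogh, Regev, Smyth, Steiger, Szegedy [1]).** *There is a constant $C$ such that $\kappa(n)\ge n^2\exp(-C\sqrt{\log n})$ for all large $n$.*

Dumitrescu [4] proved subquadratic upper bounds when the number of distinct slopes is fixed. Zanotti [12] used the connection between monotone paths and piecewise linear functions to obtain lower bounds in several variables. For pseudolines, Matoušek [7] constructed paths with a number of turns of order $n^2/\log n$. Our theorem therefore fails for pseudolines.

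### 2.3 Counting Lemmas

We use the fact that a finite family of intervals has a subfamily with the same union which covers no point more than twice. The first lemma follows immediately.

**Lemma 2.5.** *Let $P\subset\{1,\dots,N\}$. At most $2Ne^{-\tau}$ points of $P$ belong to an interval of $\{1,\dots,N\}$ in which $P$ has density less than $e^{-\tau}$.*

**Lemma 2.6.** *Let $x_1<\dots<x_N$, and call $[x_{i+1-k},x_{i+k}]$ the $k$-window of $i$. Let $k\le k'$ and $D\ge1$. There are $O(DNk/k')$ indices whose $k'$-window exists and is at most $D$ times as long as their $k$-window.*

*Proof.* We may assume $4k\le k'\le N$. Split the indices into $O(N/k')$ runs of length at most $k'/2$. In one run, let $I$ be the smallest interval containing the $k$-windows of the indices being counted. It lies in each of their $k'$-windows, so each of these $k$-windows has length at least $|I|/D$. They cover no point more than $2k$ times. Hence there are at most $2kD$ of them. □

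**Lemma 2.7.** *Suppose that at most $n$ objects have distinct real labels. Let $1\le k\le n$ and $0<\theta<1$. The objects can be split into at most $k$ groups so that all but $O(n^2/(\theta k))$ pairs are resolved. Here a pair is resolved if one member lies in a group whose diameter is at most $\theta$ times the distance between the two labels.*

*Proof.* Use groups of at most $2n/k$ consecutive labels. In an unresolved pair, let $x$ be the member whose group has the smaller diameter $\Delta$. The group of the other member has diameter at least $\Delta$ and comes within $\Delta/\theta$ of the label of $x$. Given $x$, there are $O(1/\theta)$ such groups. □

**Lemma 2.8.** *Let $P,P'\subset\mathbb R$ have at most $n$ points each, with $n$ large. For $x\in P$ put*
$$p_x(s)=\log|P\cap[x-e^s,x+e^s]|,$$
*and define $q_x(s)$ in the same way from $P'$. Given $N\ge1$ and $\tau\ge0$, all but $ne^{-\tau}$ points $x\in P$ satisfy*
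$$\sum_{j=1}^N\big(p_x(s_j')-p_x(s_j)\big)\le\sum_{j=1}^N\big(q_x(s_j')-q_x(s_j)\big)+\tau+O(N\log\log n)$$
*for all $s_1\le s_1'\le\dots\le s_N\le s_N'$ with $q_x(s_1)>-\infty$.*

*Proof.* For each violating point choose a violating sequence. This gives $2N$ nested intervals centred at the point. Classify the points by the integer parts of the $4N$ logarithms in the inequality. There are at most $(1+\log n)^{4N}$ classes. Let $X$ be one of them.

The points of $X$ in an interval of level $m+1$ can be covered by their intervals of level $m$, with overlap at most two. At most four covering intervals protrude from the larger one. The number of covering intervals is therefore at most a constant times the ratio of the $P$-counts at the two levels. The same is true with $P'$-counts.

Use $P'$ for the steps from $s_j$ to $s_j'$. Use $P$ for all other steps, including those from a single point to the first interval and from the last interval to $\mathbb R$. Multiplication gives $|X|\le ne^{-d+O(N)}$, where $d$ is the difference of the two sums at any point of $X$. Summing over the classes proves the lemma. □

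**Lemma 2.9.** *Fix $M\ge1$ and $0<\varepsilon<1/2$. Let $\mu:\mathbb Z\to\mathbb Z_{\ge0}$ be supported in $[0,n]$ and have total mass at most $n$. For $\tau\ge1$, all but $O(ne^{-\tau})$ integers $i$ with $\mu(i)\ge1$ have the following property.*

*Apart from $O(\tau)$ exceptional values, the integers $0\le j\le\log_3n$ split into $O(\tau)$ runs. For each run there is a number $\varphi>0$ such that*
$$\big|\mu(I)-\varphi|I|\big|\le\varepsilon\varphi3^j \tag{2.1}$$
*whenever $j$ is in the run and $I$ is an interval of integers within distance $M3^j$ of $i$. The numbers $\varphi$ can be taken from a fixed set of size $O(\log n)$. The constants depend only on $M$ and $\varepsilon$.*

*Proof.* Consider two nested grids, whose cells of level $l$ are $[a3^l,(a+1)3^l)$ with $a\in\mathbb Z$ or $a\in\mathbb Z+\frac12$, respectively. At each level, $i$ lies in the middle half of its cell in one of the grids.

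Fix $h$ with $3^h>4M$, a small $\delta>0$ and a large integer $J$. A cell of level at least $J$ is *uneven* if the density of $\mu$ on some subcell $J$ levels lower differs from its own density by a factor greater than $e^\delta$.

Start from a top cell of positive mass and of length between $3^hn$ and $3^{h+1}n$. There are $O(1)$ such cells. For a uniformly random integer $i$ in it, the densities of the successive cells containing $i$ form a martingale. It starts at a value at most 1 and ends at $\mu(i)$.

We have $\sqrt v\le(1+v)/2$. If $|\log v|>\delta$, this remains true with the left side multiplied by $e^{c_1}$, for some $c_1>0$. Stop the martingale whenever it has changed by a factor greater than $e^\delta$ since the previous stop, and let $X(i)$ count these stops. Optional stopping gives
$$\mathbb E\big[\sqrt{\mu(i)}\,e^{c_1X(i)}\big]\le1.$$

Starting from an uneven cell, the ratio $v$ of densities after $J$ steps satisfies $\mathbb E\sqrt v\le e^{-c_2}$, for some $c_2>0$. Hence the same bound holds with $c_1X$ replaced by $c_2Y_r$. Here $Y_r(i)$ counts the uneven cells containing $i$ at levels congruent to $r$ modulo $J$. By Markov's inequality, $X+\sum_rY_r=O(\tau)$ in both grids for all but $O(ne^{-\tau})$ integers with $\mu(i)\ge1$.

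For such an integer, call $j$ exceptional if $j+h<J$ or if one of its two cells of level $j+h$ is uneven. Break the remaining values into runs at the stops of either grid. For nonexceptional $j$ the two cells overlap in half their length, so their densities agree up to a factor $1+O(\delta+3^{-J})$. Thus all these densities are nearly constant along a run. One of the two cells contains $I$, and approximating $I$ by its subcells gives (2.1) with $\varepsilon/2$. Finally $1/(2n)\le\varphi\le2n$, so $\varphi$ can be rounded to a sufficiently fine geometric progression. □

## 3 Max–Min Splines with Many Knots

### 3.1 Formulation

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$,*
$$\kappa(n)\le n^2\exp\big(-(\log n)^c\big).$$

Fix a spline $S$ on $n$ lines with $n^2/L$ knots, and extend its end pieces to $\mathbb R$. A *vertex* is a crossing of two of the lines. A small perturbation preserves the order of the knots, so we assume that the slopes are distinct and that the $\binom n2$ vertices have distinct abscissas. Put
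$$\Lambda=\log L+\log\log n.$$
It is enough to prove that $\log n\le\Lambda^{O(1)}$.

The symbol $\omega$ denotes a power of $\Lambda$ with an absolute exponent, which may increase from one occurrence to the next. Numbered symbols $\omega_0,\omega_1,\omega_2$ denote fixed powers. We may assume that $\log n$ is much larger than each of the finitely many powers which occur.

A set is *large* if it has at least $n^2e^{-\omega}$ elements. It stays large when we pass to the biggest of $e^\omega$ classes. It also stays large when we discard $n^2e^{-\tau+\omega}$ elements, provided that $\tau$ is chosen as a sufficiently high power of $\Lambda$. Throughout, $\theta>0$ is a sufficiently small absolute constant.

### 3.2 Three Narrow Classes of Lines

A *slab* is a vertical strip whose sides avoid the vertices. A line is *used* in a slab if it carries a piece of $S$ there. For used lines write $\ell\prec\ell'$ if they cross in the slab and $\ell'$ has the greater slope. This is a partial order, since it means that $\ell'$ is below $\ell$ on the left side and above it on the right side. The following argument is related to those in [4].

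**Lemma 3.2.** *(i) A maximal line $\ell$ carries only one piece in the slab. We have $S>\ell$ before this piece and $S<\ell$ after it. The reverse inequalities hold for a minimal line. A maximal line and a different minimal line cross in the slab.*

*(ii) If a slab contains $N\ge1$ vertices and no four used lines cross pairwise in it, then it contains $O(N^{3/4})$ knots.*

*Proof.* (i) Every other piece which meets a maximal line $\ell$ has smaller slope. So $S-\ell$ is positive just before each component of its zero set and negative just after it. There can be only one component. Minimal lines are symmetric. For the last assertion, compare the two lines on their respective pieces: their vertical order is reversed.

(ii) Let there be $T\ge2$ pieces. The lines which are neither maximal nor minimal form an antichain. Consecutive pieces are comparable, so by symmetry we may assume that at least $(T-1)/4$ pieces are maximal. By (i), the number $m$ of minimal pieces satisfies $m+1=O(N/T)$.

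Some run of at least $T/(m+1)-1$ pieces contains no minimal piece. In this run maximal and intermediate lines alternate, and the intermediate lines are minimal for the run's own slab. By (i) the run has length $O(\sqrt N)$. Thus $T^2/N=O(\sqrt N)$. □

Divide the vertices into slabs of $T_0$ consecutive vertices, where $T_0$ is a sufficiently large constant multiple of $L^4$. A large set of these slabs contain at least $T_0/L$ knots each. In each of them choose a *quadruple* of used lines which cross pairwise in the slab. A pair of lines belongs to at most one chosen quadruple.

**Remark 3.3.** Suppose that each quadruple in a large set has a member in a fixed class $\mathcal P$ of lines. Let $\ell$ be another member and $v$ a vertex of the quadruple on $\ell$. Apply Lemma 2.5 to the crossings with $\mathcal P$ on each line. After discarding quadruples, every segment of $\ell$ which contains $v$ and has $k\ge e^\omega$ vertices has at least $ke^{-\omega}$ crossings with $\mathcal P$. Indeed, adding at most $T_0$ vertices makes the segment contain the quadruple's own crossing with $\mathcal P$.

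**Proposition 3.4.** *After a substitution $y\mapsto\alpha y+\beta t$ with $\alpha\ne0$, there are classes $\mathcal A,\mathcal B,\mathcal C$ of lines such that a large set of quadruples contain a triple $(a,b,c)\in\mathcal A\times\mathcal B\times\mathcal C$, and the following hold.*

1. *The slopes in $\mathcal A$ are within $\theta$ of 0, those in $\mathcal B$ are within $\theta$ of 1, and those in $\mathcal C$ are at least $3/2$.*
2. *In another system of linear coordinates $(\xi,\eta)$, we have $|d\xi/d\eta|\le\theta$ on $\mathcal A$, $|d\eta/d\xi-1|\le\theta$ on $\mathcal B$, and $|d\eta/d\xi|\le\theta$ on $\mathcal C$.*

*Proof.* It suffices to obtain $O(\theta)$ in place of $\theta$.

*Step 1: two classes.* Apply Lemma 2.7 to the slopes $\sigma$, with $k=e^\omega$, and discard the quadruples containing an unresolved pair. In each quadruple select the line whose group has the least diameter. We may assume that this group is always the same group $\mathcal F$. Let $\Delta$ be its diameter and $\alpha$ one of its slopes. The other three lines satisfy $|\sigma-\alpha|\ge\Delta/(2\theta)$.

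Repeat the selection for these three lines, using the labels $\tilde\sigma=1/(\sigma-\alpha)$ on the set of all lines with $|\sigma-\alpha|\ge\Delta/(2\theta)$. This gives a group $\mathcal U$ with diameter $\Delta'$ and a label $\alpha'$ in it.

The Möbius function $m=1/(\tilde\sigma-\alpha')$ is the slope in suitable linear coordinates, which we use in Step 2. We have $|m|\le2\Delta$ on $\mathcal F$ and $|m|\ge1/\Delta'$ on $\mathcal U$. The remaining two lines $b,b'$ of each quadruple satisfy $\Delta/(4\theta)\le|m|\le2\theta/\Delta'$. Thus, relative to either $b$ or $b'$, the class $\mathcal F$ is horizontal and $\mathcal U$ is vertical, up to $O(\theta)$.

*Step 2: the third class.* Name the lines so that $|m_b|\le|m_{b'}|$. We show that $\lfloor\log|m_b|\rfloor$ takes at most $e^\omega$ values on a large set of quadruples. Keep the more frequent of the two cases below. Then keep only lines $b$ which occur in at least $ne^{-\omega}$ quadruples.

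If $|m_{b'}|\le100|m_b|$, then at least $ne^{-\omega}$ lines have absolute slope within a factor 100 of $|m_b|$. This gives the claim.

Now suppose that $|m_{b'}|>100|m_b|$. We may assume that Remark 3.3 was applied beforehand at $v=b\cap b'$, on both lines and for both classes. Distances are measured horizontally. Suppose that $b$ has at least $ne^{-\omega}$ vertices within distance $r$ of $v$. The lines of $\mathcal F$ through these vertices cross $b'$ within $r/50$ of $v$. Hence at least $ne^{-\omega}$ lines of $\mathcal U$ cross $b'$ there. These cross $b$ within $r/40$ of $v$, and therefore so do at least $ne^{-\omega}$ lines of $\mathcal F$. Crossing the last two families gives $n^2e^{-\omega}$ vertices in the box centred at $v$ with half-sides $r/10$ and $|m_b|r/10$.

Apply this to the first and last of the points $v$ on $b$, with $r$ their distance. We obtain $n^4e^{-\omega}$ pairs of vertices which span a segment of absolute slope within a factor 2 of $|m_b|$. There are fewer than $n^4$ pairs in total, so the claim follows again.

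We may therefore assume that all $m_b$ are within a factor $1+\theta$ of one of them, which we scale to 1. The three classes now lie within $O(\theta)$ of $0,1,\infty$ on the projective line.

*Step 3: normalisation.* If the direction of the $y$-axis divides one class, keep the more frequent part. The classes then occupy disjoint intervals of original slopes. Choose a representative slope in each. Call the middle class $\mathcal B$, the class with the nearer representative $\mathcal A$, and the third $\mathcal C$. Normalise the representatives to $0$, $1$ and $\sigma_3\ge2$. Define $\zeta$ by
$$\frac1\sigma=\frac1{\sigma_3}+\Big(1-\frac1{\sigma_3}\Big)\frac1\zeta .$$
The Möbius map from the slope of Step 2 to $\zeta$ is within $O(\theta)$ of one which permutes $0,1,\infty$. So in the coordinate $\zeta$ the classes $\mathcal A,\mathcal B,\mathcal C$ lie within $O(\theta)$ of $0,1,\infty$, respectively. The displayed formula gives assertion 1. Taking $1/\zeta$ as the slope gives assertion 2. □

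### 3.3 The Distribution of Crossings on a Line

**Definition 3.5.** The *root* of a triple $(a,b,c)$ is the vertex $z=b\cap c$.

Distances along $b$ are measured in the variable $t$.

**Proposition 3.6.** *There is a power $\omega_0$ with the following property. For every $z$ in a large set of roots there are a nondecreasing step function $H:\mathbb R\to[0,\log n]$ and a union $E$ of at most $\omega_0$ bounded intervals such that:*

1. *$H(-\infty)=0$ and $H(+\infty)\ge\log n-\omega_0$.*
2. *The line $b$ has at most $e^{H(s)+\omega_0}$ vertices within distance $e^s$ of $z$. If $H(s)>0$, it has at least $e^{H(s)}$ crossings with $\mathcal A$ within this distance on each side of $z$.*
3. *For all $s\le s'$,*
$$\frac{|E\cap[s,s']|}{1.1}-\omega_0\le H(s')-H(s)\le|E\cap[s,s']|+\omega_0. \tag{3.1}$$

*Proof.* Apply Remark 3.3 on $b$ at $z$, for the classes $\mathcal A$ and $\mathcal C$. The crossings with $\mathcal A$ cut each line of $\mathcal B\cup\mathcal C$ into consecutively numbered segments. Each segment contains at most $2T_0$ roots. Thus we may discard $ne^{-\tau}$ segments on each line. In particular, we may assume that each root has $ne^{-\omega}$ crossings with $\mathcal A$ on either side of it on $b$.

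Let $r^-(k)\le r^+(k)$ be the distances from $z$ to the $k$-th such crossings on the two sides. By Lemma 2.6 we may also assume that, for powers of three $k\le k'\le ne^{-\omega}$,
$$r^+(k')\ge e^{-\omega}(k'/k)\,r^+(k). \tag{3.2}$$

Put $Q=3^{30}$ and $K=5Q$. We shall arrange that, for all but $\omega$ powers of three $R\le ne^{-\omega}$,
$$r^+(QR)\le Q^{1.1}\,r^-(R). \tag{3.3}$$

*Step 1: equidistribution.* Use Lemma 2.9 with $M=K+2$ and $\varepsilon=10^{-3}$. First apply it on each line of $\mathcal B$, with $\mu(i)$ the number of crossings with $\mathcal C$ in the $i$-th segment. There are only $e^\omega$ choices for the exceptional values, the runs and the numbers $\varphi$. Hence these data are identical on a large set $Z_1$ of roots.

Next apply the lemma on each line of $\mathcal C$, with $\mu(i)$ the number of roots of $Z_1$ in the $i$-th segment. A large subset of $Z_1$ satisfies its conclusion too. Fix $z$ in this subset. Let $R=3^j$ be nonexceptional in both applications and larger than a suitable constant.

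Use the coordinates $(\xi,\eta)$ with origin $z$. On $b$ the coordinate $\xi$ is proportional to the displacement in $t$, so for (3.3) we may measure distances in $\xi$. By symmetry, assume that $r^-(R)$ is attained on the side $\xi>0$.

For a point $x$, let $h_A(x)$ count the lines of $\mathcal A$ to its left and $h_C(x)$ the lines of $\mathcal C$ below it. A line through $x$ counts one half. Subtract constants so that both functions vanish at $z$. Then $h_A$ is nondecreasing along displacements with $\Delta\xi\ge\theta|\Delta\eta|$, and $h_C$ is nondecreasing along those with $\Delta\eta\ge\theta|\Delta\xi|$.

The second application gives a root $z'=b'\cap c\in Z_1$ with $R/2\le h_A(z')\le R-1$. Its first coordinate $d$ satisfies $0<d\le2r^-(R)$. This is because the first $R$ lines of $\mathcal A$ crossing $b$ to the right of $z$ cross $c$ before $\xi=2r^-(R)$.

Put $\Psi=h_A-h_C/\varphi$, where $\varphi$ is the number common to $z$ and $z'$ in the first application. At points with $|h_A|\le KR$, inequality (2.1) gives
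$$|\Psi|\le R/100\ \text{ on }b,\qquad|\Psi-\Psi(z')|\le R/100\ \text{ on }b'. \tag{3.4}$$

*Step 2: a zigzag between $b$ and $b'$.* Let $x\in b$ have $\xi=d/2$, and let $x'\in b'$ have $\eta=-d/10$. Monotonicity gives
$$h_C(x')\le0,\qquad h_C(z')\le h_C(x),\qquad0\le h_A(x)\le h_A(x')\le h_A(z').$$
Therefore $\Psi(z')+\Psi(x')\ge h_A(z')+\Psi(x)\ge0.49R$. By (3.4), $\Psi\ge0.23R$ at all points of $b'$ with $|h_A|\le KR$.

For $|i|\le K$, let $x_i\in b$ have $\xi=2id$ and let $x_i'\in b'$ have $\eta=(2i+\frac12)d$. Up to $O(\theta Kd)$, the displacements from $x_i$ to $x_i'$ and from $x_i'$ to $x_{i+1}$ are $(\frac32d,\frac12d)$ and $(\frac12d,\frac32d)$. Both counting functions are nondecreasing along this zigzag. As long as $|h_A|\le KR$,
$$h_A(x_{i+1})-h_A(x_i)\ge\Psi(x_i')-\Psi(x_i)\ge R/5 .$$
It follows that $h_A(x_K)\ge QR$ and $h_A(x_{-K})\le-QR$. Hence $r^+(QR)\le2Kd\le20Q\,r^-(R)$, which proves (3.3).

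*Step 3: construction of $H$ and $E$.* Let $s_i=\log r^+(Q^i)$ for $0\le i\le i_1$, where $Q^{i_1}$ is the last power in the range of (3.2) and (3.3). Call $i<i_1$ good if (3.3) holds for $R=Q^i$. Let $E$ be the union of $[s_i,s_{i+1}]$ over the good indices. Put $H(s)=i\log Q$, where $i$ is the largest index with $s_i\le s$, and $H(s)=0$ if there is none.

Assertion 1 and the lower bound in assertion 2 are immediate. The upper bound in assertion 2 is trivial if $i\ge i_1-\omega$. Otherwise (3.2) gives a good index $i'\le i+\omega$ with $s_{i'}\ge s_{i+1}+2\log Q$. Then $r^-(Q^{i'})>e^s$ by (3.3). So there are fewer than $2Q^{i'}$ crossings with $\mathcal A$ within distance $e^s$, and Remark 3.3 bounds the number of all vertices.

A good interval has length at most $1.1\log Q$, which gives the left inequality in (3.1). By (3.2), a run of $m$ good intervals has length at least $m\log Q-\omega$. There are at most $\omega$ runs and $\omega$ bad indices. This gives the right inequality. □

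## 4 The Number of Knots and Alternance Points

### 4.1 Steep Pieces and Almost Periodicity

**Definition 4.1.** The function $H$ has a *$(u,w)$-ramp* if $H(s)\le u$ and $H(s+1.2w)\ge u+w$ for some $s$. A number $p>0$ is a *period with defect $B$* if the function $D(s)=H(s+p)-H(s)$ satisfies
$$\sum_j\big(D(s_j)-D(s_j')\big)\le B \tag{4.1}$$
for every family of at most $3\omega_0$ intervals $[s_j,s_j']$ at mutual distances at least 2.

**Proposition 4.2.** *There are a power $\omega_1$ and a root as in Proposition 3.6 with the following property. For all integers $u\ge0$ and $w\ge\omega_1$, if $H$ has a $(u,w)$-ramp, then it has a period $p\ge w/3$ with defect $O(u)+\omega_1$.*

*Proof.* A ramp requires $u+w\le\log n$. So if the assertion is false, there is one pair $(u,w)$ for which a large set $Z$ of roots have a ramp but no such period. The left side of (4.1) never exceeds $\log n$. We may therefore assume that $u$ is less than a small constant times $\log n$. Put
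$$\sigma_0=e^{w/2},\qquad T=\lceil e^{2u+\omega_2}\rceil .$$
The power $\omega_2$ is chosen first, and $\omega_1$ is then chosen much larger.

*Step 1: steep pieces are frequent.* Let $J(z,k)$ be the $k$-window of $z$ in the sequence of abscissas of all vertices. By Lemma 2.5 we may restrict attention to roots for which $J(z,T)$ contains the slabs of at least $Te^{-\omega}$ triples.

Suppose that every piece over $J(z,T)$ has absolute slope at most $\sigma_0$, and let $\lambda$ be the length of this window. The line $b$ is used there, so $|S-b|\le2\sigma_0\lambda$ on the window. Consequently all lines of $\mathcal A\cup\mathcal C$ used there cross $b$ within $7\sigma_0\lambda$ of $z$.

Different triples give different pairs $(a,c)$. So there are at least $(Te^{-\omega})^{1/2}>e^{u+\omega_0}$ such lines. For the value $s$ in the ramp, Proposition 3.6 now gives $7\sigma_0\lambda>e^s$.

Within distance $e^{s+1.2w}$ on either side of $z$, the line $b$ crosses at least $e^{u+w}$ lines of $\mathcal A$. By Remark 3.3 it also crosses at least $e^{u+w-\omega}$ lines of $\mathcal C$ there. The slope of $b$ lies between those of the two classes. Hence a line of $\mathcal A$ and a line of $\mathcal C$ meet at an abscissa between their crossings with $b$. With $T'=\lfloor e^{2u+2w-\omega}\rfloor$ we obtain
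$$|J(z,T')|\le2e^{s+1.2w}\le14e^{1.7w}\,|J(z,T)| .$$

By Lemma 2.6 this holds for at most $n^2e^{-0.3w+\omega+\omega_2}$ roots, which we discard. A large set of roots therefore have a piece of absolute slope greater than $\sigma_0$ over $J(z,T)$. We may assume that all these slopes have the same sign. We treat the positive sign; Step 2 is symmetric in this choice.

*Step 2: two steep lines cross nearby.* Call a line *steep* if its absolute slope is at least $\sigma_0/10$. Divide the vertices into slabs of $T^5$ consecutive vertices. At least $n^2e^{-\omega}T^{-5}$ of these slabs contain at least $T^5e^{-\omega}$ remaining roots. We claim that in each such slab two used steep lines cross.

Suppose not. Then used steep lines of positive slope are maximal, and those of negative slope are minimal. By Lemma 3.2(i) there are none of the second kind.

Choose at least $T^4e^{-\omega}$ roots with disjoint $T$-windows inside the slab. In each window choose an abscissa $t_j$ in a piece carried by a line $g_j$ of slope greater than $\sigma_0$. Each $g_j$ carries one piece, and no piece covers a whole window. After keeping every other root, the lines $g_j$ are distinct. Keep also only those $t_j$ which lie in the more populated half of the slab, with halves measured by length. By a half-turn we may assume that it is the left half. We are left with $t_1<\dots<t_{2m}$, where $m\ge T^4e^{-\omega}$.

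The triples of the first $m$ roots contain at least $\sqrt m$ different lines of $\mathcal A\cup\mathcal B$. Let $\ell$ be one of them, used at $t_0$ in its window, and let $j>m$. Then $\ell(t_0)=S(t_0)\ge g_j(t_0)$. All slopes of $S$ in the slab exceed $-\sigma_0/10$, so
$$\ell(t_j)-g_j(t_j)=\ell(t_j)-S(t_j)\le(2+\sigma_0/10)(t_j-t_0).$$
The slope of $\ell-g_j$ is at most $2-\sigma_0$. Thus this difference is negative at $2t_j-t_0$, which is still in the slab. So $\ell$ and $g_j$ cross in the slab. This gives $m^{3/2}>T^5$ vertices, a contradiction.

*Step 3: the two lines give a period.* Write $\Omega$ for a quantity of the form $O(u)+\omega$. In each of at least $n^2e^{-\Omega}$ slabs, choose two used steep lines $g,g'$ crossing at a vertex $o$ of the slab. Choose also a root $z\in Z$ whose $T$-window lies in the slab.

Apply Lemma 2.7 to the steep lines, with labels $1/\sigma$ and $e^\Omega$ groups. Still retaining $n^2e^{-\Omega}$ slabs, we may assume that $g$ belongs to a fixed group $\mathcal G$ of diameter at most $\theta e^{-p}$, where
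$$e^{-p}=|1/\sigma_g-1/\sigma_{g'}|\le20/\sigma_0 .$$
The number $p$ depends on the slab, and $p\ge w/3$.

Apply Lemma 2.8 twice, with $N\le3\omega_0$ and $\tau=\Omega$.

- On each line $b$, take $P$ to be all its vertices and $P'$ its crossings with $\mathcal G$.
- On each line $g'$, parametrised by $y$, take $P$ to be its crossings with $\mathcal G$ and $P'$ its crossings with $\mathcal A$.

Different slabs have different vertices $z$ and $o$. Hence in some slab both are nonexceptional. Fix this slab.

Choose $s_*$ with $H(s_*-5)\ge\log(3T^5)$ and $H(s_*)\le\Omega$, and put $r=e^{s_*-5}$. On each side of $z$, the line $b$ has at least $3T^5$ crossings with $\mathcal A$ within distance $r$. So $|t(o)-t(z)|\le r$. At most $2T^5$ lines have a vertex in the slab. Hence on each side one of these lines of $\mathcal A$ has none, and it meets none of $b$, $S$, $g'$ in the slab. The point $o$, like $z$, lies between these two lines. Thus $|y(o)-y(z)|\le2r$.

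Let $q(s)$ be the logarithm of the number of crossings with $\mathcal G$ on $b$ within distance $e^s$ of $z$. Let $\hat q(s)$ and $\hat a(s)$ be the corresponding quantities on $g'$ around $o$, for $\mathcal G$ and $\mathcal A$.

Up to factors close to 1, a line of $\mathcal G$ at horizontal distance $d$ from $z$ crosses $b$ at distance $d$. A line of $\mathcal G$ at horizontal distance $d$ from $o$ crosses $g'$ at distance $e^pd$. For a line of $\mathcal A$, the crossing distances on $b$ and $g'$ are close to its vertical distances from $z$ and $o$. Passing from $z$ to $o$ changes these offsets by at most $3r$. For $s\ge s_*$ we therefore have
$$0\le\hat q(s+p-1)\le q(s)\le\hat q(s+p+1),\qquad|\hat a(s)-H(s)|\le\omega .$$

For intervals in $[s_*,\infty)$ as in Definition 4.1, the two applications of Lemma 2.8 and (3.1) give
$$\begin{aligned}\sum_j\big(H(s_j')-H(s_j)\big)&\le\sum_j\big(q(s_j')-q(s_j)\big)+\Omega\\&\le\sum_j\big(\hat q(s_j'+p+1)-\hat q(s_j+p-1)\big)+\Omega\\&\le\sum_j\big(H(s_j'+p)-H(s_j+p)\big)+\Omega .\end{aligned}$$
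This is (4.1) with $B=\Omega$. General intervals can be cut at $s_*$, and the parts below $s_*$ contribute at most $H(s_*)\le\Omega$. Thus $z$ has the required period, contrary to the definition of $Z$. □

### 4.2 Proof of Theorem 3.1

Take $H$ and $E$ for the root in Proposition 4.2, and put $\Pi=\max\{\omega_0,\omega_1\}$. By Proposition 3.6, $|E|\ge\log n-2\Pi$. For $x>0$ define
$$F(x)=\min_{E'}\big(|E\,\triangle\,E'|+x\,m(E')\big),$$
where $E'$ ranges over finite unions of intervals and $m(E')$ is the number of its components. This is a version for sets of the $K$-functional of the pair $(L_1,BV)$, see [3]. The function $F$ is nondecreasing, and
$$\min\{x,|E|\}\le F(x)\le\Pi x,\qquad F(\lambda x)\le\lambda F(x)\quad(\lambda\ge1). \tag{4.2}$$

**Lemma 4.3.** *There is an absolute constant $\gamma>0$ such that, for each $x$ with $\Pi^2\le x\le|E|/\Pi^4$, some $x'\in[2x,\Pi^2x]$ satisfies*
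$$F(x')\le(x'/x)^{1-\gamma}F(x).$$

*Proof.* Let $E'$ be a minimiser for $F(x)$, and put $\delta=|E\triangle E'|$. Let $\varepsilon$ be a small absolute constant. If $\delta\ge\varepsilon F(x)$, then $F(2x)\le2F(x)-\delta\le(2-\varepsilon)F(x)$, and we take $x'=2x$.

Suppose that $\delta<\varepsilon F(x)$. Each component of $E'$ has length at least $x$, since otherwise deleting it would reduce the cost. Cut $E'$ into intervals with lengths between $x$ and $2x$. Those in which $E$ has density less than $0.99$ have total length at most $100\delta<|E'|$. Let $[s,s+l]$ be the leftmost of the others. Then $|E\cap(-\infty,s]|\le101\delta$, and (3.1) gives
$$H(s)\le101\delta+\Pi,\qquad H(s+l)-H(s)\ge0.9l-\Pi .$$
So $H$ has a ramp with $u=\lceil H(s)\rceil$ and $w=\lceil l/1.2\rceil$. Since $\Pi\le\varepsilon F(x)$, Proposition 4.2 gives a period $p\ge x/4$ with defect
$$B=C_1\varepsilon F(x),$$
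where $C_1\ge1$ is an absolute constant independent of $\varepsilon$.

Some component of $E$ has length at least $|E|/\Pi$. Use (4.1) with a single interval, starting at the left end of this component and ending where $D=0$. It gives $\min\{p,|E|/\Pi\}\le3B$. But $3B<|E|/\Pi$, so $p\le3B$. Thus $\rho=p/x$ satisfies
$$1/4\le\rho\le3C_1\varepsilon\Pi .$$

Consider the moving average $\psi(s)=|E\cap[s,s+p]|/p$. Comparison with a minimiser for $F(p)$ shows that $|E\triangle(E-v)|\le2F(p)$ for $0\le v\le p$. Hence $\|\psi-\mathbf 1_E\|_1\le2F(p)$.

Construct a set $E''=\bigcup_{j=1}^N[s_j,s_j']$ from left to right. Open an interval when $\psi$ reaches $0.9$, and close it when $\psi$ next falls to $0.5$. On $E\triangle E''$ we have $|\psi-\mathbf 1_E|\ge0.1$. Therefore
$$|E\triangle E''|\le20F(p)\le80\rho F(x).$$

The total variation of $\psi$ is at most $2\omega_0$, so $N\le3\omega_0$. Its Lipschitz constant is at most $1/p$, so the intervals are at least $0.4p\ge2$ apart. By (3.1),
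$$D(s_j)-D(s_j')\ge0.9p/1.1-0.5p-2\Pi\ge p/4 .$$
Thus (4.1) gives $N\le4B/p$.

Put $x'=\rho^2x/\varepsilon$. Testing $F(x')$ with $E''$, we obtain
$$F(x')\le(80+4C_1)\rho F(x)=(80+4C_1)\sqrt\varepsilon\,(x'/x)^{1/2}F(x).$$
For sufficiently small $\varepsilon$ the right side is at most $(x'/x)^{1/2}F(x)$, and $2\le x'/x\le\Pi^2$. □

Start from $x=\Pi^2$ and apply Lemma 4.3 until $x$ first exceeds $|E|/\Pi^4$. The final value is at most $|E|$, so (4.2) gives
$$x\le F(x)\le(x/\Pi^2)^{1-\gamma}\,\Pi^3 .$$
Therefore $x\le\Pi^{2+1/\gamma}$ and $|E|\le\Pi^{6+1/\gamma}$. We have proved that
$$\log n\le(\log L+\log\log n)^{O(1)} .$$
Hence $\log L\ge(\log n)^c$ for an absolute $c>0$ and all large $n$. This proves Theorem 3.1. □

### 4.3 A Sufficient Optimality Condition

Let $A(n)$ be the least integer with the following property. Whenever $f\in C[0,1]$, $S\in\mathcal M_n$ and $f-S$ has $A(n)$ alternance points, $S$ is a best Chebyshev approximation to $f$ from $\mathcal M_n$.

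**Theorem 4.4.** *We have $\kappa(n)/2+1<A(n)\le2\kappa(n)+3$. Consequently there are absolute constants $c,C>0$ such that, for all large $n$,*
$$n^2\exp\big(-C\sqrt{\log n}\big)\le A(n)\le n^2\exp\big(-(\log n)^c\big).$$

*Proof.* If $S'\in\mathcal M_n$ is a better approximation than $S$, then $S'-S$ has strictly alternating signs at the alternance points of $f-S$. This difference has at most $2\kappa(n)+1$ linear pieces. So there are at most $2\kappa(n)+2$ such points.

Conversely, take $S$ with $\kappa(n)$ knots. Give its lines signs so that at least half of the knots join lines of opposite signs; a random choice achieves this on average. Shift each line vertically by $\pm\varepsilon$, according to its sign. For small $\varepsilon$ we obtain $S'\in\mathcal M_n$ with $S'-S=\pm\varepsilon$ at the midpoints of the subintervals of $S$. These values alternate at no fewer than $\kappa(n)/2+1$ points. Choose $M>\|S'-S\|_\infty$ and put
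$$f=S+M\max\{-1,\min\{1,(S'-S)/\varepsilon\}\}.$$
These points are alternance points of $f-S$, while $\|f-S'\|_\infty<M=\|f-S\|_\infty$.

The last assertion follows from Theorems 2.4 and 3.1. □

## 5 Conclusions and Further Research Directions

We have shown that, for large $n$, the ratio $n^2/\kappa(n)$ is at least $\exp((\log n)^c)$. By [1] it is at most $\exp(C\sqrt{\log n})$. Bounds of the same form hold for the number of alternance points which certifies global optimality in $\mathcal M_n$. The exponent $c$ is effective but small. We have not computed it, and the proof does not give $c=1/2$.

Three questions are left open here:

- whether $\log(n^2/\kappa(n))$ has order exactly $\sqrt{\log n}$;
- whether a factor of the same form can be saved in the bound $O(n^{d+1})$ of [12] for the number of pieces in $d$ variables;
- whether a similar saving holds for max–min splines built from polynomials of a fixed higher degree.
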